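# Vector quantile regression from samples: the statistical price of mean independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the vector quantile regression of $d$ responses on $N$ regressors can be learned from $n$ observations, assuming only bounded data and a regressor covariance bounded below. The target is the intercept curve and the loss is the $L^1$ distance. If $N>d$, $N=1$ or $d\le3$, the minimax risk has order
$$n^{-1/\max(4,D)},\qquad D=d+\frac{2(N-1)}{d+N-1},$$
up to a logarithmic factor when $N=1$ or $(d,N)=(3,4)$. The sample linear program and a suitably tuned entropic regularization attain this rate. For $d\ge4$ and $2\le N\le d$ the exact exponent is left open, but we show that the risk is still polynomially larger than $n^{-1/d}$.

*Keywords:* vector quantile regression, mean independence, optimal transport, minimax lower bounds, convex order

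*JEL Classification:* C14, C21, C61

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) describe a scalar response $Y$ through the model $Y=\alpha(U)+\beta(U)^\top(X-\mathbb EX)$, where $U$ is a uniform latent rank. Carlier, Chernozhukov and Galichon (2016, 2017) extended this model to $Y\in\mathbb R^d$ by means of the problem
$$V(\nu)=\max\big\{\mathbb E[U^\top Y]:\ U\sim\mu,\ (X,Y)\sim\nu,\ \mathbb E[X|U]=\mathbb E[X]\big\},\tag{1.1}$$
where $X\in\mathbb R^N$ and $\mu$ is uniform on $[0,1]^d$. The *intercept* $\alpha_\nu(u)=\mathbb E[Y|U=u]$, computed at an optimum, is the fitted vector quantile at the mean regressor. It is well defined even when the model is misspecified.

Carlier, Chernozhukov, De Bie and Galichon (2020) identify (1.1) for $d=1$ with a shape-constrained Koenker–Bassett program. For general $d$, they replace $\nu$ by an empirical measure $\nu_n$, discretize $\mu$ and add an entropy term, which gives regularized vector quantile regression (RVQR). Our question is how much accuracy any other procedure could gain over theirs.

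Ordinary optimal transport suggests an answer. For $d>4$, its value is estimated at rate $n^{-2/d}$ (Chizat et al. 2020), and the benchmark for Lipschitz transport maps is $n^{-1/d}$ (Hütter and Rigollet 2021). Moreover, the rate for the value is governed by the simpler marginal (Hundrieser, Staudt and Munk 2022). Since $\mu$ is $d$-dimensional and $X$ does not enter the objective, one might expect $N$ to affect only the constants. In fact it changes the exponent.

Fix $R\ge3$ and $0<\lambda\le1/4$. Let $\mathcal P$ be the set of laws on $[-R,R]^{N+d}$ with $\operatorname{Cov}(X)\succeq\lambda I$, and put
$$\mathcal R_n=\inf_{\hat\alpha}\sup_{\nu\in\mathcal P}\mathbb E\|\hat\alpha-\alpha_\nu\|_{L^1(\mu)},\qquad k=N-1,\qquad D=d+\frac{2k}{d+k},$$
the infimum being over all estimators based on $n$ independent observations. We obtain three results.

1. The sample version of (1.1), and RVQR with a fine grid and small regularization, have risk $O(n^{-1/\max(4,D)})$ on $\mathcal P$. A logarithmic factor appears if $N=1$ or $(d,N)=(3,4)$.
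2. No estimator has a better exponent if $N>d$, $N=1$ or $d\le3$. In the remaining cases we prove a lower bound with $D$ replaced by $d+1/(1+\lceil d/k\rceil)$.
3. If $N>d$ and $D>4$, the sample value can have a bias of order $n^{-2/D}$ even when $Y=U$ and $\mathbb E[X|U]=0$.

Thus, for a scalar response, one regressor lowers the distribution-free rate from $n^{-1/2}$ to $n^{-1/4}$. With three responses, the exponent is $1/4$ for up to four regressors and is smaller from five on. For $d\ge4$, the regressors cost less than two dimensions, and this cost tends to two as $N$ grows. These are worst-case statements: the hard laws depend on $n$ and are singular, and we claim no minimax bound for correctly specified models.

Here is an informal reason for the exponent. Divide the ranks into $h^{-d}$ cells. In each cell, let $X$ be tiny, except for a fraction $\eta$ of rare observations which balance the others. The direction and response of a rare observation range over $k+d$ dimensions, so different cells can be given rare observations $\rho$ apart, where $\rho^{d+k}=h^d$. Borrowing them from another cell costs $\eta\rho^2$, while moving the intercept by $h$ costs $h^2$. When $\eta\rho^2\approx h^2$, the rare observations therefore determine the intercept at scale $h$. They go unseen when $n\eta h^d\lesssim1$, that is, when $n\lesssim h^{-D}$.

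Later work on (1.1) has treated computation (Rosenberg et al. 2022; Kato and Wang 2026b) and duality (Carlier, Malamut and Sylvestre 2025; Kato and Wang 2026a). We know of no earlier minimax rate for it. Our upper bound rests on a sampling inequality for the convex order. Kim et al. (2024) study sampling errors for that order through the Wasserstein distance between $\nu_n$ and $\nu$, which depends on the full dimension of $\nu$.

Section 2 collects what we need from duality. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the model $Y=U$. An entropy estimate is proved in the appendix.

## 2. Correlation maximization and its dual

Throughout, $n\ge2$, and $c,C$ are positive constants depending only on $d,N,R,\lambda$. We write $Q=[0,1]^d$ and $m_\nu=\mathbb E_\nu X$. The set of laws of $(U,X,Y)$ admissible in (1.1) is $\mathrm{MI}(\nu)$. It is nonempty and weakly compact. For $\pi\in\mathrm{MI}(\nu)$, let $\alpha_\pi(u)=\mathbb E_\pi[Y|U=u]$.

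### 2.1. Lipschitz potentials

For a convex $\psi:\mathbb R^{N+d}\to\mathbb R$, define
$$\varphi_{\psi,\nu}(u)=\sup_y\{u^\top y-\psi(m_\nu,y)\},\qquad J_\nu(\psi)=\int\psi\,d\nu+\int\varphi_{\psi,\nu}\,d\mu .$$
Jensen's inequality gives, for $\pi\in\mathrm{MI}(\nu)$,
$$J_\nu(\psi)-\int u^\top y\,d\pi\ \ge\ \int\big[\psi(m_\nu,\alpha_\pi)+\varphi_{\psi,\nu}-u^\top\alpha_\pi\big]d\mu\ \ge\ 0.\tag{2.1}$$
Dual attainment goes back to Carlier, Chernozhukov and Galichon (2017); see also Carlier, Malamut and Sylvestre (2025). We prove a version with a uniform constant.

**Lemma 2.1.** *There is $L=L(d,N,R,\lambda)$ with the following property. If $\nu$ is supported in $[-R,R]^{N+d}$ and $\Sigma=\operatorname{Cov}_\nu(X)\succeq\lambda I/2$, then $V(\nu)=J_\nu(\psi)$ for some convex $L$-Lipschitz $\psi$. Every optimal $\pi$ satisfies $\alpha_\pi=\nabla\varphi_{\psi,\nu}$ a.e., so $\alpha_\nu$ is well defined.*

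*Proof.* Write $m=m_\nu$. Let $\pi$ be any coupling of $\mu$ and $\nu$. Put $e(u)=\mathbb E_\pi[X|U=u]-m$, $a=4R\sqrt N|e|/\lambda$ and $\bar a=\int a\,d\mu$. The measure
$$\pi'=\frac{\pi+\big(a(u)-e(u)^\top\Sigma^{-1}(x-m)\big)\,\mu\otimes\nu}{1+\bar a}$$
is nonnegative, has second marginal $\nu$, and satisfies $\mathbb E[X|U]=m$. Its first marginal is within $\bar a$ of $\mu$ in total variation. Correcting this marginal by a Markov kernel acting on $U$ alone preserves mean independence. Hence $V(\nu)\ge\int u^\top y\,d\pi-L_0\int|e|\,d\mu$ for a constant $L_0$, and so
$$V(\nu)=\max_\pi\ \inf_{b\text{ continuous},\,|b|\le L_0}\int\big[u^\top y-b(u)^\top(x-m)\big]d\pi ,$$
where $\pi$ ranges over all couplings.

By the minimax theorem and Kantorovich duality, $V(\nu)$ is the infimum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over such $b$ and continuous $\varphi$, with
$$\psi(x,y)=\max_{u\in Q}\{u^\top y-b(u)^\top(x-m)-\varphi(u)\}.$$
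This $\psi$ is convex and $(L_0+\sqrt d)$-Lipschitz, and $\varphi_{\psi,\nu}\le\varphi$ on $Q$. Normalize $\psi(m,0)=0$, so that $\varphi_{\psi,\nu}\ge0$. The Arzelà–Ascoli theorem and Fatou's lemma then give a minimizer. For an optimal $\pi$, equality in (2.1) implies $\alpha_\pi\in\partial\varphi_{\psi,\nu}$ a.e. ∎

We will also use the usual optimality criterion. Let $m_\nu=0$ and $\pi\in\mathrm{MI}(\nu)$. Suppose that bounded Borel functions $\varphi,b$ satisfy, for $\pi$-a.e. $(u,x,y)$,
$$S(v):=\varphi(v)-\varphi(u)-y^\top(v-u)+(b(v)-b(u))^\top x\ge0\quad\text{for all }v\in Q.\tag{2.2}$$
Then $\pi$ is optimal. Indeed, with $\psi(x,y)=\sup_v\{v^\top y-\varphi(v)-b(v)^\top x\}$, every admissible plan has value at most $\int\varphi\,d\mu+\int\psi\,d\nu$, and $\pi$ attains this bound.

### 2.2. From the duality gap to the intercept

The next argument averages second differences of a convex function. This device is familiar in optimal transport; see Li and Nochetto (2021), Carlier, Pegon and Tamanini (2023) and Wang and Wang (2026) for related estimates.

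**Lemma 2.2.** *Let $\nu,\psi$ be as in Lemma 2.1 and let $\varphi=\varphi_{\psi,\nu}$. For every measurable $\gamma:Q\to[-R,R]^d$,*
$$\|\gamma-\alpha_\nu\|_{L^1}^2\le C\,\Gamma,\qquad\Gamma=\int\big[\psi(m_\nu,\gamma)+\varphi-u^\top\gamma\big]d\mu .$$

*Proof.* Fix $0<t<1/2$ and a coordinate vector $e_a$. For $u\in(t,1-t)^d$, use $\psi(m_\nu,\gamma)\ge(u\pm te_a)^\top\gamma-\varphi(u\pm te_a)$. By convexity, the integrand is at least
$$t|\gamma_a-\partial_a\varphi|-\big[\varphi(u+te_a)+\varphi(u-te_a)-2\varphi(u)\big].$$
Since $|\partial_a\varphi|\le R$, the integral of the bracket telescopes and is at most $2Rt^2$. On the rest of $Q$, which has measure at most $2dt$, the integrand is nonnegative. Thus $\|\gamma_a-\partial_a\varphi\|_{L^1}\le\Gamma/t+Ct$. This also holds trivially for $t\ge1/2$, and we optimize over $t$. ∎

## 3. What the sample problem achieves

Let $\delta_n$ equal $n^{-1/2}$ if $D<4$, $n^{-1/2}\log n$ if $D=4$, and $n^{-2/D}$ if $D>4$. When $N=1$, multiply this value by $\sqrt{\log n}$.

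### 3.1. Sampling and the convex order

Let $\Psi$ be the set of convex 1-Lipschitz functions on $\mathbb R^{N+d}$ which vanish at $0$.

**Proposition 3.1.** *Let $A,Z$ be random vectors in $[-1,1]^{N+d}$ such that $\mathbb E[Z|A]=A$ and the first $N$ coordinates of $A$ vanish. For independent copies $Z_i$ of $Z$,*
$$\mathbb E\sup_{\psi\in\Psi}\Big\{\mathbb E\psi(A)-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\}\le C\delta_n .$$

The proof chains two approximations at once. One is uniform and involves dimension $d+k$. The other is in $L^1$ and involves only dimension $d$. For the first we need the following lemma, proved in the appendix.

**Lemma 3.2.** *Let $\mathcal S$ be the set of $(x,y)\in[-1,1]^{N+d}$ with $|x|_\infty\in\{0,1,\frac12,\frac14,\dots\}$. For $0<t\le1$, the class $\Psi$ has a uniform $t$-net on $\mathcal S$ of log-cardinality at most $Ct^{-(d+k)/2}$, with an extra factor $\log(2/t)$ if $N=1$. On $\{0\}\times[-1,1]^d$ the bound is $Ct^{-d/2}$.*

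*Proof of Proposition 3.1.* Extend the sample to independent copies of $(A,Z)$. Write $P$ for expectation and $P_n$ for the sample average. Assume first that $N\ge2$.

*Step 1: removing one dimension.* Choose $\tau=\tau(Z)\in(1/2,1]$ such that $Z'=A+\tau(Z-A)$ lies in $\mathcal S$. For $\psi\in\Psi$, put
$$g=\psi(A)+\tau^{-1}\big(\psi(Z')-\psi(A)\big).$$
Then $|g|\le C_0$ for a constant $C_0$, and $g\le\psi(Z)$ by convexity. Let $t_j=4^{-jd/(d+k)}$. By Lemma 3.2, for each $j\ge1$ we can choose a function $s_j$ with
$$s_j\le g\le s_j+t_j\tag{3.1}$$
from a fixed family of at most $\exp(C2^{jd})$ functions.

*Step 2: piecewise affine minorants.* Choose a convex 1-Lipschitz $\chi$ within $4^{-j}$ of $\psi(0,\cdot)$ on $[-1,1]^d$, again from a fixed family of size $\exp(C2^{jd})$. Let $p$ be a Borel selection of $\partial\chi$. In the manner of Dudley (1974), partition $[-1,1]^d$ according to the dyadic cube of side $2^{-j}$ containing $y+p(y)$. There are at most $C2^{jd}$ cells. For $y,y'$ in the same cell,
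$$0\le\chi(y)-\chi(y')-p(y')^\top(y-y')\le(p(y)-p(y'))^\top(y-y')\le d\,4^{-j}.$$
So each cell has an affine function $\ell^0$ which is below $\psi(0,\cdot)$ on $[-1,1]^d$ and within $(d+2)4^{-j}$ of it on the cell.

The function $x\mapsto\min_{y\in[-1,1]^d}\{\psi(x,y)-\ell^0(y)\}$ is convex and nonnegative at $0$. A subgradient at $0$ extends $\ell^0$ to an affine $\ell\le\psi$ on $[-1,1]^{N+d}$. Taking the $\ell$ attached to the cell of $A$, we get
$$g-\ell(Z)=\tau^{-1}(\psi-\ell)(Z')-(\tau^{-1}-1)(\psi-\ell)(A)\ge-(d+2)4^{-j}.$$
Thus $w=\ell(Z)-(d+2)4^{-j}$ satisfies $w\le g$. Since $\mathbb E[Z|A]=A$, it also satisfies $Pw\ge\mathbb E\psi(A)-C4^{-j}$.

*Step 3: rounding.* For fixed $\chi$, the function $w$ lies in a sum of disjointly supported subspaces of $L^1(P)$, one per cell, each of dimension at most $N+d+1$. Joining Auerbach bases of these subspaces gives a basis $f_1,\dots,f_H$ with
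$$H\le C2^{jd},\qquad P|f_i|=1,\qquad \sum|c_i|\le C\,P\Big|\sum c_if_i\Big|.$$
Let $\sigma=4^{-j}/H$. Round the coefficients of $w$ to the nearest multiples $\tilde c_i$ of $\sigma$, and put $w_j=\sum\tilde c_if_i-\sigma\sum|f_i|$. Then
$$w_j\le g,\qquad Pw_j\ge\mathbb E\psi(A)-C4^{-j}.\tag{3.2}$$
The first inequality holds outside a null set independent of $\psi$, since only countably many finite-dimensional spaces are involved.

For $M\ge1$, an $\ell^1$ ball of radius $CMH$ contains at most $(C'M)^H$ points of $\mathbb Z^H$. Allowing for the choice of $\chi$, every $L^1(P)$ ball of radius $CM4^{-j}$ therefore contains at most
$$\exp\big(C2^{jd}\log(2M)\big)\tag{3.3}$$
possible functions $w_j$.

*Step 4: chaining.* Let $J\ge1$ be the least integer with $4^{-J}\le\delta_n$. Define
$$g_0=-C_0,\qquad g_j=\max(g_{j-1},s_j,w_j),\qquad E(\psi)=Pg_J-\mathbb E\psi(A).$$
By (3.2), $E(\psi)\ge-C4^{-J}$. Fix $M\in\{1,2,4,\dots\}$ and consider those $\psi$ with $E(\psi)\le M4^{-J}$. For $j\le J$, (3.1) and (3.2) give
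$$0\le g_j-g_{j-1}\le Ct_j,\qquad P(g_j-g_{j-1})+P|w_j-g_{j-1}|\le CM4^{-j}.$$
For the second bound, note that $g_{j-1}$, $g_j$ and $w_j$ all lie below $g_J$ and have means at least $\mathbb E\psi(A)-C4^{-j}$.

Given $g_{j-1}$, the number of possible $g_j$ is therefore bounded as in (3.3). Multiplying over levels, the same holds for the number of sequences $(g_0,\dots,g_j)$.

For $f\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ and Chernoff's method give
$$\mathbb P\big((P-P_n)f>\sqrt{2zPf^2/n}\big)\le e^{-z}.$$
Our increments have second moments at most $CM4^{-j}t_j$, and
$$4^{-j}\,t_j\,2^{jd}=2^{j(D-4)}.$$
Take a union bound over the increments, $j$ and $M$. With probability at least $1-e^{-z}$, for all $M$ and all $\psi$ with $E(\psi)\le M4^{-J}$,
$$(P-P_n)g_J\le C\sqrt{\frac{(1+z)M\log(2M)}n}\sum_{j=1}^J2^{j(D-4)/2}\le C\sqrt{1+z}\,M^{3/4}\delta_n .$$
For each $\psi$ take the least admissible $M$, so that $E(\psi)\ge(M/2-C)4^{-J}$. Since $g_J\le\psi(Z)$,
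$$\mathbb E\psi(A)-P_n\psi(Z)\le-E(\psi)+(P-P_n)g_J\le C(1+z)^2\delta_n .$$
Integrating this tail bound proves the claim.

If $N=1$, the log-cardinalities are multiplied by at most $CJ\le C\log n$. The extra factor $\sqrt{\log n}$ in $\delta_n$ absorbs this. ∎

### 3.2. The sample linear program

**Theorem 3.3.** *Let $\nu\in\mathcal P$. Then $\mathbb E|V(\nu_n)-V(\nu)|\le C\delta_n$. If $\omega\ge0$ and $\pi_n\in\mathrm{MI}(\nu_n)$ is a measurably chosen plan with value at least $V(\nu_n)-\omega$, then*
$$\mathbb E\|\alpha_{\pi_n}-\alpha_\nu\|_{L^1}\le C\sqrt{\delta_n+\omega}.$$

*Proof.* The sample covariance of $X$ is at least $\lambda I/2$ outside an event of probability $C/n$. Both errors are bounded, so we may discard that event.

Let $\psi$ and $\psi_n$ be given by Lemma 2.1 for $\nu$ and $\nu_n$. Put
$$\Delta_n=\Big|\int\psi\,d(\nu_n-\nu)\Big|+L|m_{\nu_n}-m_\nu|,$$
so that $\mathbb E\Delta_n\le Cn^{-1/2}$. First, $V(\nu_n)\le J_{\nu_n}(\psi)\le V(\nu)+\Delta_n$.

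Next, take $(U,Z)$ optimal for $\nu$, with $Z=(X,Y)$, and let $A=\mathbb E[Z|U]=(m_\nu,\alpha_\nu(U))$. The Fenchel–Young inequality gives
$$V(\nu)=\mathbb E[U^\top\alpha_\nu(U)]\le V(\nu_n)+\Big[\mathbb E\psi_n(A)-\int\psi_n\,d\nu_n\Big]+\Delta_n,$$
where the expectations are over $U$ only. After translation and scaling, Proposition 3.1 bounds the bracket. This proves the first assertion.

For $\gamma=\alpha_{\pi_n}$, Jensen's inequality bounds the quantity $\Gamma$ of Lemma 2.2 by $V(\nu)-V(\nu_n)+\Delta_n+\omega$. The second assertion follows. ∎

### 3.3. Discretization and regularization

Divide $Q$ into $I$ equal cubes with centers $\bar u_i$. The RVQR plan maximizes $\sum\pi_{il}\bar u_i^\top Y_l-\varepsilon\sum\pi_{il}\log\pi_{il}$ over $\pi\ge0$, subject to
$$\sum_l\pi_{il}=\frac1I,\qquad\sum_i\pi_{il}=\frac1n,\qquad\sum_l\pi_{il}(X_l-m_{\nu_n})=0 .$$
Let $\hat\alpha^\varepsilon$ equal $I\sum_l\pi_{il}Y_l$ on cube $i$.

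**Corollary 3.4.** *For $\nu\in\mathcal P$, $\ \mathbb E\|\hat\alpha^\varepsilon-\alpha_\nu\|_{L^1}\le C(\delta_n+I^{-2/d}+\varepsilon\log I)^{1/2}$.*

*Proof.* Discard the same event as above. In an optimal plan for $\nu_n$, round $U$ to the center $\bar u$ of its cube. The result is feasible and loses $\int(u-\bar u)^\top\alpha_{\nu_n}\,d\mu$. By Lemma 2.1, each component of $\alpha_{\nu_n}$ is nondecreasing in the corresponding coordinate. On a grid interval it contributes at most $I^{-2/d}$ times its oscillation, so the total loss is at most $2RdI^{-2/d}$.

Feasible plans have entropy between $\log n$ and $\log n+\log I$, so regularization loses at most $\varepsilon\log I$ more. Finally, spreading each $\bar u_i$ uniformly over its cube gives an element of $\mathrm{MI}(\nu_n)$ with the same correlation. Theorem 3.3 applies. ∎

## 4. What no estimator can achieve

**Theorem 4.1.** *We have $\mathcal R_n\ge c\,n^{-1/\max(4,D')}$, where*
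$$D'=D\ \text{ if }N=1\text{ or }N>d,\qquad D'=d+\frac1{1+\lceil d/k\rceil}\ \text{ if }2\le N\le d .$$

If $2\le N\le d\le3$, then $D<4$. So the exponents in Theorems 3.3 and 4.1 agree unless $d\ge4$ and $2\le N\le d$. The proof uses the testing arguments of Le Cam and Assouad (see Tsybakov 2009), and is completed at the end of this section.

### 4.1. Eight atoms

**Proposition 4.2.** *For all $d,N\ge1$, $\mathcal R_n\ge cn^{-1/4}$.*

*Proof.* Take first $d=N=1$. Put $h=n^{-1/4}$ and $a=h/8$. Define two laws in $\mathcal P$, both symmetric under $(x,y)\mapsto(-x,-y)$, by their masses in $\{y<0\}$:

| $(x,y)$ | $(-1,-3)$ | $(1,-1)$ | $(-h,-1)$ | $(0,-1)$ |
|---|---|---|---|---|
| $\nu^0$ | $1/8$ | $1/8$ | $a$ | $1/4-a$ |
| $\nu^1$ | $1/8$ | $1/8+ah$ | $a$ | $1/4-a-ah$ |

Write $t=u-1/2$. We describe symmetric admissible plans, together with an odd intercept $\alpha(t)$ and an even slope $\beta(t)$.

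- Under both laws, the ranks $t<-1/4$ receive $(-1,-3)$ and $(1,-1)$ with equal probabilities. Here $(\alpha,\beta)=(-2,1)$.
- Under $\nu^1$, the remaining mass in $\{y<0\}$ has mean $x$ equal to zero and is spread evenly over $-1/4<t<0$. Here $(\alpha,\beta)=(-1,0)$.
- Under $\nu^0$, the ranks $-1/4<t<-a$ receive $(0,-1)$, with $(\alpha,\beta)=(-1,0)$. The ranks $|t|<a$ receive $\pm(h,1)$ with equal probabilities, with $(\alpha,\beta)=(0,1/h)$.

Let $\varphi,b$ be primitives of $\alpha,\beta$. Condition (2.2) asks that a primitive of $\alpha+\beta x-y$ be minimal at the ranks assigned to $(x,y)$. This is immediate when $\alpha+\beta x$ is nondecreasing, which covers all atoms of $\nu^1$ and those of $\nu^0$ with $|x|\le h$.

By symmetry, two atoms of $\nu^0$ remain. For $(1,-1)$, the successive values of $\alpha+\beta x-y$ are $0,0,1+1/h,2,4$. For $(-1,-3)$ they are $0,2,3-1/h,4,4$; the primitive gains at least $1/4$ on the second interval and loses at most $2a/h=1/4$ on the third. So both plans are optimal.

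The two intercepts are at $L^1$ distance $2a=h/4$. On the other hand, $\chi^2(\nu^1|\nu^0)\le32(ah)^2=1/(2n)$, so by Pinsker's inequality the two sample laws are within $1/2$ in total variation. Le Cam's argument gives the bound.

For general $d,N$, append zeros to $Y$ and independent random signs to $X$. The same potentials certify optimality. ∎

### 4.2. Hiding the intercept in rare observations

**Definition 4.3.** Let $N\ge2$ and $0<h\le\rho\le1$. An *$(h,\rho)$-design* consists of $K=h^{-d}$ points $u_j\in[1/8,3/8]^d$, labels $\theta_j\in[0,1]^k$, and convex functions $G_j$ on $Q$. Each $G_j$ is bounded by $C$, is $C$-Lipschitz, and is affine within distance $ch$ of $u_j$. Let $(\Omega_j)$ be a Voronoi partition of $Q$ for the $u_j$, and let
$$H_j(v)=G_j(v)-G_j(u_j)-\nabla G_j(u_j)^\top(v-u_j).$$
We require, for $i\ne j$:

- **(D1)** $|u_i-u_j|\ge ch$;
- **(D2)** $|\theta_i-\theta_j|\le C(\rho/h)|u_i-u_j|$, and $H_j(v)\le C(\rho/h)^2|v-u_j|^2$ on $Q$;
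- **(D3)** $|G_i-G_j|\le C|\theta_i-\theta_j|^2$ on $Q$;
- **(D4)** $|\theta_i-\theta_j|^2+|u_i-u_j|^2+H_j(v)\ge c\rho^2$ for $v\in\Omega_i$.

In the main case $N>d$, we will take $G_j=0$.

**Proposition 4.4.** *If an $(h,\rho)$-design exists and $nh^{d+2}\le\rho^2$, then $\mathcal R_n\ge ch$.*

*Proof.* Choose positive constants $\kappa_1,\kappa_2,\kappa_3,\kappa_4$ in this order, each sufficiently small given its predecessors. Put
$$\eta=\kappa_3h^2/\rho^2,\qquad r=\kappa_4h,\qquad\tau^2=\frac{r^2}{4\kappa_1\eta},\qquad B_j=B(u_j,r).$$
In particular, $\eta\le1/2$, $\tau\le1$ and $8r\le1/8$. Also $B(u_j,8r)\subset\Omega_j$, and $G_j$ is affine on this ball. We write $v^1$ for the first coordinate of $v$ and fix a unit vector $e\in\mathbb R^k$.

*Step 1: local potentials.* Define four radial convex functions, all equal to $|v|^2/2$ for $|v|\ge1$. The first three are
$$p_+(v)=\tfrac12|v|^2,\qquad p_-(v)=\tfrac12\max(|v|^2,1),\qquad p_0=\tfrac12(p_++p_-).$$
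The fourth, $p_1$, has radial derivative $((2|v|^d-1)^+)^{1/d}$ in the unit ball. In that ball, each of the four lies between $|v|^2/2$ and $1/2$, and its gradient lies on the segment $[0,v]$.

Let $W$ be uniform in the unit ball and let $\zeta$ be an independent random sign. Since $|W|^d$ is uniform on $[0,1]$,
$$\big(\operatorname{sign}(2|W|^d-1),\nabla p_1(W)\big)\ \overset{\text{law}}=\ \big(\zeta,\nabla p_\zeta(W)\big).\tag{4.1}$$
However, $\nabla p_0\ne\nabla p_1$ on $\{0<|v|^d<1/2\}$.

For $*\in\{+,-,0,1\}$, define the convex function
$$\varphi_{j,*}(v)=\tfrac12|v|^2-\tfrac12|v-u_j|^2+r^2p_*\big((v-u_j)/r\big).$$
Given $\sigma\in\{0,1\}^K$, let $\varphi=\varphi_{j,\sigma_j}$ on $\Omega_j$. Then $0\le\varphi(v)-|v|^2/2\le r^2/2$, with equality on the left outside the balls.

*Step 2: the laws.* Draw $U\sim\mu$. Outside the balls, put $Y=U$. There, let $X=0$ if $U^1<3/4$, and let $X$ be uniform on $\{-1,1\}^N$ otherwise.

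If $U\in B_j$, draw $\xi$ independently. It equals $-\eta$ with probability $1-\eta$ (a *common* observation) and $1-\eta$ with probability $\eta$ (a *rare* one). Set
$$\theta=\theta_j+\tau\zeta e,\qquad X=\xi\,(1,\theta),\qquad Y=T+\kappa_2\,\xi\,\nabla G_j(u_j),$$
where $\zeta$ and $T$ are as follows.

| Case | $\zeta$ | $T$ |
|---|---|---|
| $\sigma_j=1$ | sign of $2\lvert U-u_j\rvert^d-r^d$ | $\nabla\varphi_{j,1}(U)$ |
| $\sigma_j=0$, common | independent random sign | $\nabla\varphi_{j,\zeta}(U)$ |
| $\sigma_j=0$, rare | $0$ | $\nabla\varphi_{j,0}(U)$ |

In all cases $\mathbb E[X|U]=0$ and $\mathbb E[Y|U]=\nabla\varphi(U)$. The law $\nu_\sigma$ of $(X,Y)$ is supported in $[-3,3]^{N+d}$. The region $U^1\ge3/4$ ensures $\operatorname{Cov}(X)\succeq I/4$, so $\nu_\sigma\in\mathcal P$.

*Step 3: optimality.* Let $f=-(\varphi_{i,+}-\varphi_{i,-})/(2\eta\tau)$ on each $B_i$ with $\sigma_i=0$, and let $f=0$ elsewhere. Then $|f|\le r^2/(4\eta\tau)=\kappa_1\tau$.

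Put $b(v)=0$ if $v^1>5/8$. For the other $v\in\Omega_i$, define $b(v)$ by the following identity between affine functions of $\vartheta\in\mathbb R^k$:
$$b(v)^\top(1,\vartheta)=\tfrac{\kappa_1}2\big(|\vartheta-\theta_i|^2-|\vartheta|^2\big)+\kappa_2G_i(v)+f(v)\,e^\top(\vartheta-\theta_i).\tag{4.2}$$
Thus $|b|\le C\kappa_1$. We now check (2.2).

Suppose $u$ is outside the balls. Then $S(v)\ge|v-u|^2/2+(b(v)-b(u))^\top x$. This is nonnegative if $x=0$. Otherwise $b(u)=0$, and $b(v)\ne0$ forces $|v-u|\ge1/8$, so $S(v)\ge0$ for small $\kappa_1$.

Suppose now that $u\in B_j$, and write $\Delta=|v-u_j|$. If $v\in\Omega_j$ and $v^1\le5/8$, the definitions give
$$S(v)=\big[\varphi_{j,*}(v)-\varphi_{j,*}(u)-T^\top(v-u)\big]+\kappa_2\xi H_j(v),\tag{4.3}$$
where $*$ is the index defining $T$ in the table. The bracket is nonnegative by convexity. This settles the case $\Delta<8r$, where $H_j(v)=0$.

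From now on let $\Delta\ge8r$. Since $T\in[u_j,u]$,
$$\varphi(v)-\varphi(u)-T^\top(v-u)\ge\tfrac12|v-T|^2-\tfrac12|u-T|^2-\tfrac12r^2\ge\tfrac12(\Delta-r)^2-r^2\ge\tfrac14\Delta^2 .$$
If $v^1>5/8$, then $\Delta\ge1/4$ and $S(v)\ge1/64-C\kappa_1\ge0$.

Otherwise, let $v\in\Omega_i$ and $\Theta=|\theta_i-\theta_j|$, and note that $|u_i-u_j|\le2\Delta$. We have $S(v)\ge\Delta^2/4+\xi F$, where
$$\begin{aligned}F={}&\tfrac{\kappa_1}2\Theta^2+\kappa_2H_j(v)+\kappa_2(G_i-G_j)(v)+\kappa_1\tau\zeta\,e^\top(\theta_j-\theta_i)\\&+f(v)\,e^\top(\theta-\theta_i)-f(u)\,\tau\zeta .\end{aligned}$$
By (D3) and the choice of $\kappa_2$, the last four terms have total size at most $\kappa_1(\Theta^2/8+2\tau\Theta+2\tau^2)\le\kappa_1(\Theta^2/4+10\tau^2)$. Hence
$$\big|F-\tfrac{\kappa_1}2\Theta^2-\kappa_2H_j(v)\big|\le\tfrac{\kappa_1}4\Theta^2+3r^2/\eta .\tag{4.4}$$
For a common observation, (D2) gives
$$S(v)\ge\tfrac14\Delta^2-\eta\big(\kappa_1\Theta^2+\kappa_2H_j(v)\big)-3r^2\ge\big(\tfrac14-C\kappa_3-\tfrac3{64}\big)\Delta^2\ge0 .$$
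For a rare observation with $i=j$, (4.3) applies. For a rare observation with $i\ne j$, we have $\xi\in[1/2,1]$, and (D4) gives
$$S(v)\ge\tfrac14\Delta^2+\tfrac{\kappa_1}8\Theta^2+\tfrac{\kappa_2}2H_j(v)-3r^2/\eta\ge\big(c\kappa_2-3\kappa_4^2/\kappa_3\big)\rho^2\ge0 .$$
So the plan is optimal and $\alpha_{\nu_\sigma}=\nabla\varphi$.

*Step 4: testing.* Flip one bit $\sigma_j$. By (4.1), the law of the common observations does not change. The two sample laws are therefore within
$$n\eta\mu(B_j)\le C\kappa_3\,nh^{d+2}/\rho^2\le1/2$$
in total variation. On $B_j$ the intercept depends only on $\sigma_j$, and its two possible values are at $L^1(B_j)$ distance $cr^{d+1}$. Apply the two-point bound on each ball and average over $\sigma$. This gives $\mathcal R_n\ge cKr^{d+1}\ge ch$. ∎

### 4.3. Two designs

**Lemma 4.5.** *If $N>d$, an $(h,\rho)$-design exists for $h=2^{-(d+k)L}$, $\rho=2^{-dL}$ and every integer $L\ge1$. For these values, $h^{d+2}/\rho^2=h^D$.*

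*Proof.* Let $\mathcal I=\{0,\dots,2^{kL}-1\}^d$. We first find a bijection $M:\mathcal I\to\{0,\dots,2^{dL}-1\}^k$ and a map $P:\mathcal I\to[0,C_*2^{kL}]^d$ such that
$$|M(i)-M(i')|_\infty\le4|P(i)-P(i')|_\infty .\tag{4.5}$$
If $k=d$, take both maps to be the identity and $C_*=1$.

If $k>d$, we rearrange digits and insert gaps, in the spirit of Kaufman (1979). Interleave the binary digits of the $d$ coordinates of $i$, and deal the resulting string cyclically to $k$ coordinates. This defines $M$. Let $P$ act on each coordinate by
$$t\mapsto\sum_{\ell\ge0}2^{\ell d/k}\lfloor t/2^\ell\rfloor\le C_*t,\qquad C_*=\sum_{\ell\ge0}2^{\ell(d/k-1)} .$$
Suppose that $\ell$ is the highest binary position in which $i$ and $i'$ differ. Each term of the sum is nondecreasing in $t$, so $|P(i)-P(i')|_\infty\ge2^{\ell d/k}$. The coordinates of $M(i)$ and $M(i')$ agree in all positions at least $d(\ell+1)/k$, so they differ by at most $4\cdot2^{\ell d/k}$. This proves (4.5).

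Index the design by pairs $(a,i)$ with $a\in\{0,\dots,\rho^{-1}-1\}^d$ and $i\in\mathcal I$. There are $h^{-d}$ such pairs. Put
$$u_{a,i}=\tfrac18(1,\dots,1)+\frac{\rho a}4+\frac{hP(i)}{8C_*},\qquad\theta_{a,i}=\rho M(i),\qquad G_{a,i}=0 .$$
Condition (D3) is trivial. For two points with the same $a$, (4.5) gives (D1) and (D2), and the labels are at least $\rho$ apart, which gives (D4). Points with different $a$ are at least $\rho/8$ apart. This gives (D1) and (D4), and also (D2) because $\rho^2/h\ge1$. ∎

When $k<d$, nearby points have to share labels. We use the functions $G_j$ to separate them.

**Lemma 4.6.** *Let $2\le N\le d$, $p=\lceil d/k\rceil$, $B=2^{p+1}$ and $q=B/\sqrt2$. An $(h,\rho)$-design exists for $h=B^{-L}$, $\rho=q^{-L}$ and every integer $L\ge1$. For these values, $h^{d+2}/\rho^2=h^{d+1/(p+1)}$.*

*Proof.* *Points.* Define $s_\ell=q^\ell+(B-1)\sum_{\ell'<\ell}s_{\ell'}$. Then $s_{\ell+1}\le Bs_\ell+q^{\ell+1}$, so $s_\ell\le4B^\ell$. Let each coordinate of the $u_j$ range over the numbers
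$$\frac18+\frac h{16}\sum_{\ell<L}t_\ell s_\ell,\qquad t_\ell\in\{0,\dots,B-1\}.$$
These lie in $[1/8,3/8]$. Two of them whose highest differing digit is at level $\ell$ are at least $hq^\ell/16$ apart. This gives (D1).

*Labels.* Give a digit the color $0$ if it is $0$ or $3$ modulo $4$, and the color $1$ otherwise. The two colors have the same number of digits and the same mean digit.

Split the $d$ coordinates into $k$ groups of size at most $p$. In a given group, the colors at level $\ell$ are the binary digits of an integer $n_\ell<2^p$. Let the corresponding coordinate of $\theta_j$ be $\rho\sum_\ell n_\ell q^\ell$, which lies in $[0,1]$ because $q>2^p$. For the same reason, if $\ell$ is the highest level at which the colors of $u_i$ and $u_j$ differ, then
$$c\rho q^\ell\le|\theta_i-\theta_j|\le C\rho q^\ell .\tag{4.6}$$
This gives the first part of (D2).

*Functions.* Let $W$ be uniform among the design points with the same colors as $u_j$, and put
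$$G_j(v)=\sum_{a=1}^d\mathbb E\max\big(|v^a-W^a|,\ h/64\big).$$
Each $W^a$ has atoms at least $h/16$ apart, each of mass $(2/B)^L=\rho^2/h$. So the $a$-th summand is piecewise affine, and its slope jumps by $\rho^2/h$ at distance $h/64$ on either side of each atom.

Within distance $t$ of $u_j^a$ there are no jumps if $t<h/64$, and at most $Ct/h$ jumps otherwise. Hence $G_j$ is affine near $u_j$ and the second part of (D2) holds. If $v\in\Omega_i$ with $i\ne j$, then $|v-u_j|_\infty\ge h/32$, because the points form a product set. Then $H_j(v)\ge\rho^2/64$, which gives (D4).

It remains to prove (D3). If $u_i$ and $u_j$ have the same colors, then $G_i=G_j$. Otherwise take $\ell$ as in (4.6). The digits of $W^a$ above level $\ell$ have the same law for $i$ and $j$. Given these digits, the two versions of $W^a$ have the same mean and lie in a common interval of length at most $ChB^\ell$.

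These intervals are disjoint, and each has probability $(2/B)^{L-\ell-1}$. The 1-Lipschitz function $w\mapsto\max(|v^a-w|,h/64)$ is affine on all but at most two of them. Therefore
$$|G_i-G_j|\le ChB^\ell(2/B)^{L-\ell}=C\rho^2q^{2\ell},$$
and (4.6) gives (D3). ∎

*Proof of Theorem 4.1.* By Proposition 4.2, it suffices to show $\mathcal R_n\ge cn^{-1/D'}$. For $N\ge2$, use Lemma 4.5 or 4.6 with the least $L$ such that $nh^{D'}\le1$, and apply Proposition 4.4.

For $N=1$, the usual construction without regressors suffices. Take at least $cn$ disjoint balls in $Q$ of radius $r=cn^{-1/d}$, each of measure at most $1/(2n)$. Let $X$ be an independent random sign. Let $Y=\nabla\varphi(U)$, where $\varphi$ is either $\varphi_{j,+}$ or $\varphi_{j,-}$ on ball $j$, and $|v|^2/2$ elsewhere. This $\varphi$ is a maximum of convex functions, so (2.2) holds with $b=0$. Step 4 of Proposition 4.4 gives $\mathcal R_n\ge cr$. ∎

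## 5. Ranks in an exact factor model

The exponent $D$ also appears when the linear factor model holds exactly, with $\alpha(u)=u$, $\beta=0$ and $X$ mean-independent of $U$. This is a multivariate instance of quasi-specification, and the true rank of each observation is its response.

**Proposition 5.1.** *Let $N>d$ and $D>4$. For every sufficiently large $n$, there is $\nu\in\mathcal P$ with $Y\sim\mu$ and $\mathbb E[X|Y]=0$ such that*
$$V(\nu)-\mathbb EV(\nu_n)=\mathbb E\min_{\pi\in\mathrm{MI}(\nu_n)}\frac12\int|u-y|^2d\pi\ \ge\ c\,n^{-2/D}.$$

*Proof.* The equality follows by expanding the square, since $V(\nu)=\int|u|^2d\mu$.

Take the design of Lemma 4.5 with the least $L$ such that $nh^D\le1$. In the construction of Proposition 4.4, use $T=U$, $\zeta=0$, $\varphi(v)=|v|^2/2$ and $f=0$ throughout. Call $j$ *empty* if the sample has no rare observation in $B_j$.

Let $b_0$ be the function $b$ defined there. Obtain a new $b$ by subtracting $r^2/\eta=4\kappa_1\tau^2$ from the right side of (4.2) whenever $i$ is empty. Then (4.3), (4.4) and $|b|\le C\kappa_1$ still hold, so (2.2) holds.

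Integrating (2.2), with true rank $y$, against any $\pi\in\mathrm{MI}(\nu_n)$ gives
$$\frac12\int|u-y|^2d\pi\ge\frac1n\sum_{l=1}^nb(Y_l)^\top X_l-C|m_{\nu_n}| .$$
The contribution of $b_0$ to the sum has mean zero. The term $(b-b_0)(Y_l)^\top X_l$ equals $r^2$ if $Y_l$ lies in an empty ball, and is zero otherwise. That event has probability at least
$$K\mu(B_1)(1-\eta)\big(1-n\eta\mu(B_1)\big)\ge c .$$
The expected minimum is therefore at least $ch^2-Cn^{-1/2}$. Since $D>4$, the first term dominates for large $n$. ∎

So the bound on the value in Theorem 3.3 is sharp in this range. The lower bound on the rank error applies to every feasible plan, whatever algorithm or regularization produced it. Without the mean-independence constraint, the same minimum is $O(n^{-2/d})$ for $d>4$ (Chizat et al. 2020).

## Appendix

### Proof of Lemma 3.2

We need a version of the entropy bound of Bronshtein (1976) for thin boxes. Let $t\le w\le1$. We claim that the convex 1-Lipschitz functions $f$ on $\mathbb R^{k+d}$ with $|f(0)|\le1$ have a $Ct$-net on $[-w,w]^k\times[-1,1]^d$ of log-cardinality at most
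$$Cw^{k/2}t^{-(k+d)/2}.\tag{A.1}$$

Put $\tilde f(x,y)=f(\sqrt w\,x,y)$ and $\mathcal B=[-\sqrt w,\sqrt w]^k\times[-1,1]^d$. All subgradients of $\tilde f$ lie in $\mathcal B$. The Moreau envelope $F(z')=\min_z\{\tilde f(z)+|z-z'|^2/2\}$ has a 1-Lipschitz gradient, and $F$ and $\nabla F$ are bounded by $C$ on $2\mathcal B$. For $z\in\mathcal B$,
$$\tilde f(z)=\max_{z'\in2\mathcal B}\{F(z')-|z-z'|^2/2\},$$
the maximum being attained on $z+\partial\tilde f(z)$. So it suffices to determine $F$ on $2\mathcal B$ within $Ct$.

Following Kolmogorov and Tikhomirov (1959), take a grid in $2\mathcal B$ of mesh at most $\sqrt t$, with at most $Cw^{k/2}t^{-(k+d)/2}$ nodes. At each node, record $F$ rounded to a multiple of $t$ and $\nabla F$ rounded to multiples of $\sqrt t$. By Taylor's formula, these records determine $F$ within $Ct$, and the record at one node leaves at most $C$ possibilities at a neighboring node. The first node contributes $C\log(2/t)\le Ct^{-d/2}$ to the log-cardinality, which is absorbed because $w\ge t$. This proves (A.1).

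The case $k=0$ of (A.1) gives the assertion on $\{0\}\times[-1,1]^d$. By the Lipschitz bound, the same net covers the points with $|x|_\infty<t$ within $Ct$.

For each dyadic $w\in[t,1]$, the set $\{|x|_\infty=w\}\times[-1,1]^d$ consists of $2N$ boxes to which (A.1) applies. The sum of $w^{k/2}$ over these $w$ is bounded if $k\ge1$, and is at most $C\log(2/t)$ if $k=0$. Replacing $t$ by $t/C$ completes the proof. ∎
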